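\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\sgn}{\mathop{\rm sgn}\nolimits}
\newcommand{\erf}{\mathop{\rm erf}\nolimits}

\begin{document}
\title{Synapse efficiency diverges logarithmically under pruning: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hebbian associative memory stores more patterns per synapse when its weak
synapses are removed. Mimura, Kimoto, and Okada found that this synapse
efficiency grows as $(4/\pi)|\log c|$ or $(2/\pi)|\log c|$, according to the
pruning rule, when the connecting rate $c$ tends to zero, whereas it tends to
$2/\pi$ under random deletion. We prove these laws for their mean-field
capacity with one two-sided inequality and one change of variables. Neither an
expansion about the critical point nor an asymptotic series is needed. The
argument also covers every firing rate and shows that an optimal connecting rate
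exists. For unbiased patterns we obtain the same constants directly from the
network, without mean-field assumptions, when retrieval is judged by one update.
\end{abstract}
\maketitle

\section{Introduction}

The purpose of this paper is to give an elementary proof of the logarithmic
divergence of synapse efficiency in a pruned associative memory.

The developing cortex first produces an excess of synapses and then loses many
of them \cite{Huttenlocher}. Correlation-type memories allow one to ask what
such a loss costs. Sompolinsky observed that dilution and nonlinear synapses act
on these memories as a static synaptic noise \cite{Sompolinsky}. Okada, Fukai,
and Shiino treated both within the self-consistent signal-to-noise analysis
(SCSNA) \cite{Shiino,Okada}. Chechik, Meilijson, and Ruppin showed the advantage
of removing the weakest synapses, and studied the three rules considered below
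\cite{Chechik}. More recently, Feng and Brunel examined thresholded binary
synapses with sparse patterns \cite{Feng}.

Mimura, Kimoto, and Okada determined the size of the advantage \cite{Mimura}.
They found that the capacity per synapse diverges as $|\log c|$ when the
connecting rate $c$ tends to zero. To our knowledge, theirs is still the only
derivation of this law with its constants. It has two stages. First, the SCSNA
equations are expanded about zero overlap, where the capacity is taken to be
reached, and the approximate loading rate is maximized. Second, the three rules
are evaluated one at a time from asymptotics of the error function. For the
third rule, the two leading orders cancel. The analysis is for firing rate $1/2$,
and other firing rates are examined numerically.

We shorten both stages. The first becomes an inequality: the critical point
never has to be located, because any fixed signal-to-noise ratio gives a lower
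bound on the capacity, and these bounds approach an obvious upper bound. The
second becomes a single substitution, after which the three rules differ only
through the first two moments of an exponential distribution. The complete proof
for firing rate $1/2$ is in Secs.~\ref{sec:mul}--\ref{sec:sys}.

As in Ref.~\cite{Mimura}, the storage capacity is defined by the SCSNA
equations. These are a mean-field description, and neither that work nor this
one proves that they are exact for the fixed points of the network.
Appendix~\ref{app:net} therefore also starts from the network itself. It proves
the equivalence of pruning and noise for one update, and obtains the same
asymptotes for the corresponding capacity.

\section{Model}

We use the network of Ref.~\cite{Mimura}. It has $N$ neurons and stores $p$
patterns, with $p/N\to\alpha$ as $N\to\infty$. The components $\xi_i^\mu=\pm1$
are independent with mean $a\in(-1,1)$, so the firing rate is $r=(1+a)/2$. The
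update is
\begin{equation}
x_i'=\sgn\Big(\sum_{j\ne i}J_{ij}x_j+h\Big)-a,
\label{eq:dyn}
\end{equation}
where $h$ keeps the firing rate at $r$. We write $\phi$ and $\Phi$ for the
standard normal density and distribution function, and $Dz=\phi(z)dz$. The sign
$\sim$ means that a ratio tends to one.

All the synapses of interest have the form
\begin{align}
J_{ij}&=\frac{\sqrt p}{NJ}\,b_{ij}f(T_{ij}),\label{eq:syn}\\
T_{ij}&=\frac{1}{\sqrt p\,(1-a^2)}\sum_{\mu=1}^p(\xi_i^\mu-a)(\xi_j^\mu-a).
\end{align}
The factors $b_{ij}=b_{ji}$, $i<j$, are independent copies of a variable $b$,
and are independent of the patterns. We define
\begin{gather}
J=E[b]\int Dz\,zf(z),\quad \tilde J^2=E[b^2]\int Dz\,f(z)^2,\nonumber\\
\rho^2=\frac{J^2}{\tilde J^2}=\frac1{1+\Delta^2}.
\label{eq:rho}
\end{gather}
The factor $1/J$ in Eq.~(\ref{eq:syn}) only sets the unit of the field. The
number $\rho$ is the correlation coefficient of $bf(z)$ with $z$ \cite{Chechik}.

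Multiplicative synaptic noise is the case $f(z)=z$, $b=1+\varepsilon$, with
$\varepsilon$ a centered Gaussian. Then $\Delta^2$ is the variance of
$\varepsilon$. Random deletion is the case $f(z)=z$, with $b=1$ with probability
$c$ and $b=0$ otherwise. Then $\rho^2=c$.

\subsection{Systematic deletion by nonlinear synapse}

For systematic deletion, $b=1$ and $f(z)=0$ on $|z|\le t$. On $|z|>t$ the three
rules are
\begin{equation}
f_1=\sgn(z),\quad f_2=z,\quad f_3=z-t\sgn(z).
\end{equation}
They are known as the clipped synapse, minimal value deletion, and compressed
deletion. Since $T_{ij}$ is asymptotically standard normal, the connecting rate
is $c=2\Phi(-t)$.

\section{Results}

The order parameters are the overlap $m$, the noise amplitude $\sigma$, and the
susceptibility $U$. With $\langle\cdot\rangle$ the average over a pattern
component $\xi$ and an independent standard normal $z$, the SCSNA equations are
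\cite{Sompolinsky,Okada,Mimura}
\begin{gather}
Y=\sgn\big((\xi-a)m+\sigma z+h\big)-a,\quad \langle Y\rangle=0,\label{eq:Y}\\
m=\frac{\langle(\xi-a)Y\rangle}{1-a^2},\qquad
U=\frac{\langle zY\rangle}{\sigma},\label{eq:mU}\\
\sigma^2=\alpha(1-a^2)(\Delta^2+R),\quad R=\frac1{(1-U)^2}.\label{eq:sigma}
\end{gather}
Here $1-a^2=\langle Y^2\rangle$. As usual, the effective self-coupling has been
removed by the Maxwell rule, which at most shifts $h$.

The ansatz behind Eq.~(\ref{eq:sigma}) is the following. The weight $bf(z)/J$ is
the Hebbian weight $z$ plus an uncorrelated remainder of mean square $\Delta^2$.
The SCSNA treats the remainder as independent noise, and lets feedback amplify
the crosstalk of the Hebbian part by $1/(1-U)$. The form of $R$ will turn out to
play no role.

The storage capacity $\alpha_c$ is the supremum of the $\alpha$ for which
Eqs.~(\ref{eq:Y})--(\ref{eq:sigma}) have a retrieval solution, that is, one with
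$m>0$, $\sigma>0$, and $U<1$. The synapse efficiency is $S_{eff}=\alpha_c/c$.
The result to be proved is as follows.

{\bf Theorem.} {\it For each $a\in(-1,1)$ there is a constant $0<K_a<\infty$,
with $K_0=2/\pi$, such that as $c\to0$}
\begin{equation}
S_{eff}\sim
\begin{cases}
K_a, & \mbox{random deletion},\\
2K_a|\log c|, & f_1\mbox{ and }f_2,\\
K_a|\log c|, & f_3.
\end{cases}
\label{eq:main}
\end{equation}

The case $a=0$ is the analytical result of Ref.~\cite{Mimura}, and we treat it
in this section. Only Sec.~\ref{sec:mul} depends on $a$, and its counterpart for
$a\ne0$ is Appendix~\ref{app:rate}.

\subsection{Multiplicative synaptic noise}
\label{sec:mul}

At $a=0$, the condition $\langle Y\rangle=0$ forces $h=0$. Following Amit,
Gutfreund, and Sompolinsky \cite{Amit}, we use $y=m/\sigma>0$ as the parameter.
Equation (\ref{eq:mU}) then reads $m=\int_{-y}^yDz$ and $U=2\phi(y)/\sigma$.
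Hence
\begin{equation}
\sigma=s(y)\equiv\frac1y\int_{-y}^y\phi(z)\,dz .
\label{eq:s}
\end{equation}
This is twice the average of $\phi$ over $[-y,y]$, so that
\begin{equation}
2\phi(y)<s(y)<2\phi(0)=\sqrt{2/\pi}.
\label{eq:sbound}
\end{equation}
In particular $0<U<1$, and $R=R(y)$ is finite and independent of $\Delta$. Thus
each $y>0$ gives exactly one retrieval solution, whose loading rate is read off
from Eq.~(\ref{eq:sigma}). Therefore
\begin{equation}
\alpha_c=\sup_{y>0}\frac{s(y)^2}{\Delta^2+R(y)} .
\label{eq:sup}
\end{equation}
It follows that, for every $y>0$,
\begin{equation}
\frac{s(y)^2}{1+R(y)/\Delta^2}\le\Delta^2\alpha_c\le\frac2\pi .
\label{eq:squeeze}
\end{equation}
Let $\Delta\to\infty$ and then $y\to0$. By Eq.~(\ref{eq:sbound}) the left side
tends to $2/\pi$. We conclude that
\begin{equation}
\alpha_c\sim\frac2{\pi\Delta^2}\sim\frac2\pi\rho^2\qquad(\rho\to0).
\label{eq:law}
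\end{equation}

\subsection{Random deletion}

Here $\rho^2=c$, and Eq.~(\ref{eq:law}) gives $S_{eff}\to2/\pi$.

\subsection{Systematic deletion}
\label{sec:sys}

The rules are odd, so it suffices to integrate over $z>t$. Put $z=t+x/t$. Then
\begin{equation}
2Dz=k\,e^{-x-x^2/(2t^2)}dx,\qquad k=2\phi(t)/t .
\end{equation}
Multiplying $f$ by a positive constant does not change $\rho$. We may therefore
replace $f_1$, $f_2$, and $f_3$ by $g=1$, $1+x/t^2$, and $x$, respectively. With
$I[g]=\int_0^\infty g\,e^{-x-x^2/(2t^2)}dx$, we have
\begin{equation}
c=kI[1],\quad J=kt\,I[(1+x/t^2)g],\quad \tilde J^2=kI[g^2],
\label{eq:three}
\end{equation}
and hence
\begin{equation}
\frac{\rho^2}{c\,t^2}=\frac{I[(1+x/t^2)g]^2}{I[1]\,I[g^2]} .
\label{eq:ratio}
\end{equation}

For $t\ge1$ all the integrands are at most $(1+x)^2e^{-x}$. By dominated
convergence, $I[1]\to1$, $I[x]\to1$, and $I[x^2]\to2$ as $t\to\infty$, and the
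terms carrying $1/t^2$ vanish. The right side of Eq.~(\ref{eq:ratio}) thus tends
to $\kappa=1$ for $f_1$ and $f_2$, and to $\kappa=1/2$ for $f_3$.

The first relation in Eq.~(\ref{eq:three}) gives $\log c=-t^2/2-\log t+O(1)$, so
$t^2\sim2|\log c|$. Consequently
\begin{equation}
\rho^2\sim2\kappa\,c|\log c|\to0,
\label{eq:rhoasym}
\end{equation}
and Eq.~(\ref{eq:law}) yields
\begin{equation}
S_{eff}\sim\frac{4\kappa}\pi|\log c| .
\end{equation}
This proves the theorem for $a=0$; see Table~\ref{tab}. In particular, minimal
value deletion is asymptotically $2|\log c|$ times as efficient as random
deletion.

The convergence used here is the classical fact that the rescaled overshoot of a
Gaussian above a high level is exponential. It explains the factor $1/2$. Under
$f_1$ and $f_2$ the surviving weights have nearly equal magnitudes. Under $f_3$
only the overshoot remains, and its mean square is twice its squared mean.

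\begin{table}
\caption{Leading behavior as $c\to0$ at firing rate $1/2$.}
\label{tab}
\begin{tabular}{l|cc}
\hline
Rule & $\rho^2$ & $S_{eff}$\\
\hline
random deletion & $c$ & $2/\pi$\\
clipped synapse & $2c|\log c|$ & $(4/\pi)|\log c|$\\
minimal value deletion & $2c|\log c|$ & $(4/\pi)|\log c|$\\
compressed deletion & $c|\log c|$ & $(2/\pi)|\log c|$\\
\hline
\end{tabular}
\end{table}

\section{The memory performance at a fixed number of synapses}

If the total number $cN^2$ of synapses is prescribed, the number $\alpha_cN$ of
stored patterns is proportional to $\alpha_c/\sqrt c$. This quantity is called
the memory performance. Its optimum was located numerically in
Refs.~\cite{Chechik,Mimura}. We show that, for each of the three rules, it
attains its maximum at some $0<c<1$.

In Eq.~(\ref{eq:sup}), or in Eq.~(\ref{eq:supa}) when $a\ne0$, the dependence on
$\rho$ is through
\begin{equation}
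\frac1{\Delta^2+R}=\frac{\rho^2}{1+\rho^2(R-1)},\qquad R\ge1 .
\end{equation}
Thus $\alpha_c$ is nondecreasing in $\rho$, while $\alpha_c/\rho^2$ is
nonincreasing. It follows that $\alpha_c$ is continuous in $\rho$, and so in
$t\ge0$. By the theorem, $\alpha_c/\sqrt c\to0$ as $t\to\infty$. A maximum
therefore exists, and it remains to exclude $t=0$.

All three rules satisfy $\rho(t)^2\ge(1-t^2)\rho(0)^2$. For $f_1$, this follows
from $\rho^2=(2/\pi)e^{-t^2}/c$. For $f_2$ and $f_3$, we have $\rho(0)=1$ and
$|z-f(z)|\le t$, so that
\begin{equation}
1-\rho^2=\min_\lambda\int Dz\,(z-\lambda f(z))^2\le t^2 .
\end{equation}
The two monotonicity properties now give $\alpha_c(t)\ge(1-t^2)\alpha_c(0)$. On
the other hand, $c^{-1/2}=1+t/\sqrt{2\pi}+O(t^2)$. A small amount of pruning
therefore strictly improves the memory performance.

\section{Conclusion}

We have recovered the asymptotes of Mimura, Kimoto, and Okada from two facts.
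The capacity of a very noisy network is $(2/\pi)\rho^2$ to leading order, and
systematic deletion raises $\rho^2$ from $c$ to a multiple of $c|\log c|$. The
first fact holds for any finite feedback factor $R(y)\ge1$, which is why the
SCSNA and the exact one-update calculation agree in this limit.

The capacity for true fixed points is a different problem, which we have not
addressed. The SCSNA equations used here coincide with the replica-symmetric
ones, and replica symmetry is broken at zero temperature \cite{Steffan}. The
constant $2/\pi$ need not carry over to that problem.

\appendix

\section{Equivalence of deletion and noise for one update}
\label{app:net}

This appendix works with Eqs.~(\ref{eq:dyn}) and (\ref{eq:syn}) directly, at
$a=h=0$. The method is the standard signal-to-noise calculation
\cite{Kinzel,Derrida}, with the signal evaluated by symmetry as in
Refs.~\cite{Sompolinsky,Feng}. See Ref.~\cite{Bhattacharjee} for related
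formulas with noisy and clipped synapses.

Fix $\alpha>0$ and any one of the synapse models of Sec.~II. Present the cue
$x_j=\eta_j\xi_j^1$, where the signs $\eta_j$ have mean $m$ and are independent
of each other and of everything else. We claim that, as $N\to\infty$,
\begin{equation}
E[\xi_i^1x_i']\to\erf\Big(\frac m{\sqrt2\,\sigma}\Big),\quad
\sigma^2=\alpha(1+\Delta^2).
\label{eq:one}
\end{equation}

For fixed $i$, the products $\tau_j^\mu=\xi_i^\mu\xi_j^\mu$, $j\ne i$, are
independent uniform signs, and $T_{ij}=p^{-1/2}\sum_\mu\tau_j^\mu$. Hence
\begin{equation}
\xi_i^1\sum_{j\ne i}J_{ij}x_j=\frac{\sqrt p}{NJ}\sum_{j\ne i}V_j,\quad
V_j=\eta_jb_{ij}\tau_j^1f(T_{ij}),
\label{eq:field}
\end{equation}
where the $V_j$ are independent and identically distributed. We drop the site
indices. The expectation $E[\tau^\mu f(T)]$ is the same for every $\mu$, so it
equals $p^{-1/2}E[Tf(T)]$. This gives
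\begin{align}
\sqrt p\,E[V]&=mE[b]\,E[Tf(T)]\to mJ,\\
E[V^2]&=E[b^2]\,E[f(T)^2]\to\tilde J^2 .
\end{align}
The limits hold because $T$ converges in law to a standard normal, $f$ has at
most two discontinuities, and the bounds $|f(z)|\le1+|z|$ and $E[T^4]\le3$ give
uniform integrability. The same bounds show that $E[V^4]$ stays bounded. By
Lyapunov's central limit theorem, the field in Eq.~(\ref{eq:field}) converges in
law to a normal variable with mean $m$ and variance
$\alpha\tilde J^2/J^2=\sigma^2$. This proves Eq.~(\ref{eq:one}).

Thus every model acts on the cue only through the number $\Delta^2$ of
Eq.~(\ref{eq:rho}). Let $\alpha_1$ be the supremum of the $\alpha$ for which some
cue with $0<m\le1$ does not lose mean overlap in the limit (\ref{eq:one}). In the
notation of Eq.~(\ref{eq:s}), the condition is $s(m/\sigma)\ge\sigma$. By
Eq.~(\ref{eq:sbound}), it can be met if and only if $\sigma^2<2/\pi$. Therefore
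\begin{equation}
\alpha_1=\frac2{\pi(1+\Delta^2)}=\frac2\pi\rho^2
\end{equation}
exactly, which is Eq.~(\ref{eq:sup}) with $R=1$. Together with $\rho^2=c$ for
random deletion and Eq.~(\ref{eq:rhoasym}) for systematic deletion, this shows
that $\alpha_1/c$ has all the asymptotes of Table~\ref{tab}.

\section{Asymptote at other firing rates}
\label{app:rate}

Fix $a\in(-1,1)$ and $y=m/\sigma>0$. Put $u_\pm=(\pm1-a)y+h/\sigma$, so that
$u_+-u_-=2y$. The condition $\langle Y\rangle=0$ becomes
\begin{equation}
r\Phi(-u_+)=(1-r)\Phi(u_-).
\label{eq:balance}
\end{equation}
As $h/\sigma$ runs over the real line, the left side decreases to zero and the
right side increases from zero. Hence $y$ determines $u_\pm$ uniquely. Equation
(\ref{eq:mU}) gives
\begin{equation}
m=\int_{u_-}^{u_+}Dz,\quad
\sigma U=2r\phi(u_+)+2(1-r)\phi(u_-).
\end{equation}
So $\sigma=s(y)\equiv m/y$ and $U>0$ are again functions of $y$ alone, and
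$0<s(y)\le2\phi(0)$. With $A=\{y>0:U(y)<1\}$,
\begin{equation}
\alpha_c=\frac1{1-a^2}\sup_{y\in A}\frac{s(y)^2}{\Delta^2+R(y)} .
\label{eq:supa}
\end{equation}

To see that $A$ is not empty, let $\delta$ be the common value in
Eq.~(\ref{eq:balance}). One of $u_+$ and $-u_-$ is at least $y$, so
$\delta\le\Phi(-y)$. Thus $m=1-\delta/r-\delta/(1-r)\to1$ as $y\to\infty$. The
variable $Y+a-\xi$ has magnitude $2$ with probability $2\delta$, and is zero
otherwise. By the Cauchy--Schwarz inequality,
\begin{equation}
U=\frac ym\langle z(Y+a-\xi)\rangle\le\frac ym\sqrt{8\Phi(-y)}\to0 .
\end{equation}
Hence $A$ contains every large $y$.

The argument of Eq.~(\ref{eq:squeeze}), applied to Eq.~(\ref{eq:supa}), now gives
\begin{equation}
\lim_{\Delta\to\infty}\Delta^2\alpha_c
=K_a\equiv\frac{\sup_{y\in A}s(y)^2}{1-a^2},
\end{equation}
with $0<K_a\le2/[\pi(1-a^2)]$. Thus $\alpha_c\sim K_a\rho^2$ as $\rho\to0$. Since
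$\rho$ does not depend on $a$, Eq.~(\ref{eq:main}) follows from $\rho^2=c$ and
Eq.~(\ref{eq:rhoasym}).

\end{document}
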